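# Alternating direction method of multipliers for the unilateral contact problem with a mesh-independent convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating direction method of multipliers (ADMM) for the frictionless contact of a partly clamped polyhedral elastic body, discretized by piecewise linear elements. With the usual penalty, the worst-case number of iterations grows at least like $h^{-1/2}$, even for the best penalty parameter. We replace this penalty by the mean of three (in 2D) or five (in 3D) penalties carried by shifted dyadic trees, and we restart the method periodically from averaged iterates. The linear step keeps a constant sparse matrix. The contact step is solved exactly, at a cost linear in the number of boundary nodes up to a logarithmic factor. For shape-regular meshes and a Lipschitz field of contact normals, we prove global linear convergence for every penalty parameter, at a rate independent of the mesh, the load and the gap. The restart period is proportional to the penalty parameter and can be selected automatically.

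**Keywords:** Linear elasticity, unilateral contact, augmented Lagrangian, dyadic trees, mesh-independent convergence.

## 1 Introduction

After finite element discretization, frictionless contact with a rigid foundation is a quadratic program whose constraints act only on the boundary. The alternating direction method of multipliers (ADMM) [8] was applied to this problem by Koko [11]. It has two attractive features: the matrix of the elasticity step never changes, and the contact step needs no inner iteration.

Its weak point is the rate of convergence. Koko [12, Theorem 4.2 and Corollary 4.3] states that the method converges for every penalty parameter $r>0$. He recommends $r=(\lambda_m\lambda_M)^{-1/2}$, where $\lambda_m$ and $\lambda_M$ are the extreme eigenvalues of the boundary compliance operator, and gives the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=\lambda_M/\lambda_m$. The sharp global results are due to Ghadimi et al. [6] and Giselsson and Boyd [7]: this factor is that of the optimally over-relaxed method, and the plain method has the factor $\sqrt\kappa/(\sqrt\kappa+1)$. On a quasi-uniform mesh of size $h$, both lead to at least of order $h^{-1/2}$ iterations per digit. No fixed diagonal penalty avoids this growth (Section 6).

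Known remedies give up one of the two features above. Zaupa and Johansson [18] adapt one penalty per constraint. The matrix then changes, and the fast rate is proved after identification of the active set, under strict complementarity. A penalty equivalent to the boundary Schur complement makes $\kappa$ bounded, but the contact step becomes a nonlocal obstacle problem. In the preconditioned projection method of Schöberl [17], the corresponding projection is approximated by an inner iteration. Iteration counts of the primal-dual active set method also grow under refinement [16].

In this paper we keep both features and remove the dependence on the mesh. We use a few copies of the auxiliary unknown, each penalized by a network of springs arranged as a tree, and we average the iterates periodically. For a partly clamped polyhedral body, shape-regular meshes and Lipschitz contact normals, Theorem 4.7 shows that, for every $r>0$ and a restart period proportional to $r$,
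$$O\big((r+r^{-1})\log(1/\varepsilon)\big)$$
iterations reduce the error by a factor $\varepsilon$. The constant does not depend on the mesh, the load or the gap. The estimate holds from the first cycle. It requires neither quasi-uniformity, nor strict complementarity, nor any regularity of the contact zone. We know of no earlier bound of this kind for an ADMM with a constant penalty and a directly solvable contact step.

The main new ingredient is Proposition 4.4: any distribution of nodal forces can be shared among the trees with bounded total energy and *without changing the sign of any force*. Several other ingredients are borrowed. Shifted dyadic grids are classical [4, 14]. Dyadic energies of positive measures appear in Wolff's inequality [10], while for signed data a single hierarchy is known to lose logarithmic factors [15]. Rerouting flows along paths is a standard device for electrical networks [13]. Elimination of piecewise quadratic functions on trees is used for graph obstacle problems by Chen, Peng and Wang [5]. Our analysis of one cycle combines the ergodic estimate of [3, 9] and restarts from averages, as in [1], with constraint-preserving decompositions, as in the theory of Schwarz methods [2].

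Section 2 describes the problem and the penalties, and Section 3 the algorithms. Convergence is proved in Section 4. Section 5 deals with the selection of the parameters, and Section 6 gives the lower bound for diagonal penalties.

## 2 The model problem and the tree penalties

For a symmetric positive semidefinite matrix $M$ we write $\|x\|_M^2=x^\top Mx$. Inequalities between vectors are componentwise, and those between symmetric matrices are in the sense of quadratic forms.

### 2.1 The discrete contact problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected polyhedral Lipschitz domain. The body is clamped on $\Gamma_D$ and may touch the foundation on $\Gamma_C$. These are disjoint, nonempty, relatively open parts of $\partial\Omega$. Tractions are prescribed on the rest of the boundary, if any. The elasticity tensor is symmetric, bounded and uniformly positive definite.

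We use continuous piecewise linear elements on a conforming simplicial mesh that resolves $\Gamma_D$ and $\Gamma_C$. The *contact nodes* $x_1,\dots,x_m$, $m\ge1$, are the nodes in $\overline\Gamma_C\setminus\overline\Gamma_D$. The *clamped nodes* $x_{m+1},\dots,x_{m'}$ are those in $\overline\Gamma_D$. We set $X=\{x_1,\dots,x_{m'}\}$. For any node $z$, let $h_z$ be its distance to the nearest other node. We make two assumptions.

**(H1)** Every element $\omega$ and every vertex $z$ of $\omega$ satisfy $(\operatorname{diam}\omega)^d\le c_1|\omega|$ and $\operatorname{diam}\omega\le c_1h_z$.

**(H2)** The unit normals $n_1,\dots,n_m$ used at the contact nodes are the values of a field $n:\overline\Omega\to\mathbb R^d$ with $|n|\le1$ and Lipschitz constant at most $c_2$.

Assumption (H1) is shape regularity and allows local refinement. On a Lipschitz domain its second inequality follows from the first, with a larger constant, because the basis function of $z$ has a Lipschitz constant of order $1/\operatorname{diam}\omega$. Assumption (H2) holds, for instance, if $\Gamma_C$ is flat. It excludes normals that jump across an edge of $\Gamma_C$. A constant is called *mesh independent* if it depends only on $\Omega$, $\Gamma_D$, $c_1$, $c_2$ and the bounds on the elasticity tensor.

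Let $A$ be the stiffness matrix, $f$ the load vector and $g\in\mathbb R^m$ the gap, and put $(Nu)_i=n_i\cdot u(x_i)$. The discrete problem is
$$\min\ J(u)=\tfrac12u^\top Au-f^\top u\quad\text{subject to}\quad Nu\le g. \tag{2.1}$$
Since $A$ is positive definite and $N$ is onto, $G=NA^{-1}N^\top$ is positive definite. Multipliers will be nodal forces, so that no mass matrix appears. With $u(\lambda)=A^{-1}(f-N^\top\lambda)$, the Lagrangian is
$$\mathcal L(u,\lambda)=J(u)+\lambda^\top(Nu-g)=-D(\lambda)+\tfrac12\|u-u(\lambda)\|_A^2, \tag{2.2}$$
where $D(\lambda)=-\min_u\mathcal L(u,\lambda)$ is quadratic with Hessian $G$. The solution of (2.1) is $u^*=u(\lambda^*)$, where $\lambda^*$ minimizes $D$ over $\lambda\ge0$.

For $\lambda\ge0$ we measure the error by
$$V(u,\lambda)=D(\lambda)-D(\lambda^*)+\tfrac14\|u-u(\lambda)\|_A^2 .$$
We have $D(\lambda)-D(\lambda^*)\ge\frac12\|\lambda-\lambda^*\|_G^2$ and $\|u(\lambda)-u(\mu)\|_A=\|\lambda-\mu\|_G$. The triangle and Cauchy–Schwarz inequalities then give
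$$\|u-u^*\|_A^2\le6V(u,\lambda),\qquad\|\lambda-\lambda^*\|_G^2\le2V(u,\lambda). \tag{2.3}$$

### 2.2 The tree penalties

Let $s=2d-1$, an odd integer larger than $d$, and let $\ell_0=2s\operatorname{diam}\Omega$. After a translation, $\overline\Omega\subset(0,\ell_0/s)^d$. For $t=0,\dots,s-1$, the *root*
$$[0,\ell_0)^d-\frac{t\ell_0}{s}(1,\dots,1)$$
contains $\overline\Omega$. Repeated bisection in all coordinates produces the half-open cubes of the $t$-th dyadic grid. We denote the side of a cube $Q$ by $\ell_Q$ and its parent by $Q'$.

Fix $t$. The *leaf* $Q_x$ of a node $x\in X$ is the largest cube of the grid that contains $x$ and has diameter less than $h_x$. It contains no other node, and its diameter is at least $h_x/2$. The tree $\mathcal Q_t$ consists of all cubes of the grid that contain a leaf. Two dyadic cubes are nested or disjoint, so
$$Q\in\mathcal Q_t,\quad x\in Q\cap X\quad\Longrightarrow\quad Q_x\subset Q,\quad h_x\le2\sqrt d\,\ell_Q. \tag{2.4}$$
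Each tree has at most $L=O\big(1+\log(\operatorname{diam}\Omega/\min_{x\in X}h_x)\big)$ levels.

We join every cube other than the root to its parent by a spring of stiffness $c_Q=\ell_Q^{d-2}$. The energy of $y=(y_Q)_{Q\in\mathcal Q_t}$ is
$$E_t(y)=\sum_{Q\ne\text{root}}c_Q(y_Q-y_{Q'})^2 .$$
We define symmetric $m\times m$ matrices $T_t$ and $R$ by
$$\xi^\top T_t\xi=\min\big\{E_t(y):\ y_{Q_{x_i}}=\xi_i\ (i\le m),\ \ y_{Q_{x_i}}=0\ (i>m)\big\},\qquad R=\frac1s\sum_tT_t. \tag{2.5}$$
They are positive definite, since each tree is connected and has a clamped leaf. They depend only on the mesh and on the boundary partition, and they are never formed.

For any vectors $\delta_t\in\mathbb R^m$,
$$\Big\|\frac1s\sum_t\delta_t\Big\|_{R^{-1}}^2\le\frac1s\sum_t\|\delta_t\|_{T_t^{-1}}^2. \tag{2.6}$$
Indeed, $\frac1s\sum_t\delta_t^\top\xi\le\big(\frac1s\sum_t\|\delta_t\|^2_{T_t^{-1}}\big)^{1/2}\|\xi\|_R$ for all $\xi$.

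Finally, let $\alpha_m$ and $\alpha_M$ be the smallest and largest eigenvalues of $RG$. They are the quantities $\lambda_m,\lambda_M$ of [12] with the mass matrix replaced by $R$, and they satisfy
$$\alpha_mR^{-1}\le G,\qquad N^\top RN\le\alpha_MA. \tag{2.7}$$

## 3 Finite dimensional algorithms

### 3.1 Restarted ADMM algorithm

We introduce one auxiliary unknown $p_t=Nu$ per tree and impose $p_t\le g$ on each of them. The augmented Lagrangian is
$$J(u)+\frac1s\sum_t\Big[\lambda_t^\top(Nu-p_t)+\frac r2\|Nu-p_t\|_{T_t}^2\Big].$$
One cycle of Algorithm 1 consists of $K$ ordinary ADMM iterations for this functional, followed by an averaging. We write
$$A_r=A+rN^\top RN,\qquad\lambda^k=\frac1s\sum_t\lambda_t^k .$$

---

**Algorithm 1** Restarted ADMM with tree penalties

**Initialization.** Choose $r>0$, an integer $K\ge1$, $\hat u$ and $\hat\lambda\ge0$.

**Cycle.** Set $u^0=\hat u$, $p_t^0=N\hat u$ and $\lambda_t^0=\hat\lambda$ for all $t$. For $k=1,\dots,K$, perform Steps 1–3.

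**Step 1.** Solve
$$A_ru^k=f+\frac1sN^\top\sum_t\big(rT_tp_t^{k-1}-\lambda_t^{k-1}\big). \tag{3.1}$$

**Step 2.** For each $t$, compute
$$p_t^k=\arg\min_{p\le g}\Big\{\frac r2\|Nu^k-p\|_{T_t}^2-p^\top\lambda_t^{k-1}\Big\}. \tag{3.2}$$

**Step 3.** For each $t$, set
$$\lambda_t^k=\lambda_t^{k-1}+rT_t(Nu^k-p_t^k). \tag{3.3}$$

**Restart.** Replace $(\hat u,\hat\lambda)$ by $\bar u=\frac1K\sum_{k=1}^Ku^k$ and $\bar\lambda=\frac1K\sum_{k=1}^K\lambda^k$, and begin a new cycle.

---

The optimality conditions of (3.2) are
$$\lambda_t^k\ge0,\qquad p_t^k\le g,\qquad(p_t^k-g)^\top\lambda_t^k=0. \tag{3.4}$$
In particular $\bar\lambda\ge0$, so the restart is admissible.

The matrix $A_r$ is a Schur complement of the sparse positive definite matrix of the form $u^\top Au+\frac rs\sum_tE_t(y^t)$, in which the leaf values are $(Nu)_i$ or $0$. Cubes with a single child can be removed by combining springs in series. Step 1 is therefore a sparse system with a constant matrix, which has $O(m')$ more unknowns and nonzero entries than $A$.

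### 3.2 Elimination of the auxiliary unknowns

Set $\lambda_t^{-1}=\lambda_t^0$. By (3.3) and the choice of $p_t^0$,
$$rT_tp_t^{k-1}=rT_tNu^{k-1}-(\lambda_t^{k-1}-\lambda_t^{k-2}),\qquad k\ge1 .$$
Hence (3.1) is the case $B=A_r$ of
$$B(u^k-u^{k-1})=f-Au^{k-1}-N^\top(2\lambda^{k-1}-\lambda^{k-2}). \tag{3.5}$$
We shall analyze (3.5) for any symmetric $B\ge A_r$, which also covers the replacement of the linear solve by a preconditioner.

### 3.3 Direct solution of the contact step

**Proposition 3.1** *Steps 2 and 3 can be carried out exactly with $O(m'L)$ arithmetic operations and comparisons.*

PROOF. Fix $t$ and put $w=Nu^k-g$, $\lambda=\lambda_t^{k-1}$ and $\xi=Nu^k-p$. By (2.5), problem (3.2) amounts to minimizing
$$\frac r2E_t(y)+\sum_{i\le m}\lambda_i\,y_{Q_{x_i}}$$
subject to $y_{Q_{x_i}}\ge w_i$ for $i\le m$ and $y_{Q_{x_i}}=0$ for $i>m$. In terms of the spring forces $F_Q=rc_Q(y_Q-y_{Q'})$, the optimality conditions of this convex problem are the following.

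- At the leaf $Q$ of a contact node $x_i$, $F_Q=\max\{-\lambda_i,\ rc_Q(w_i-y_{Q'})\}$.
- At a clamped leaf, $F_Q=-rc_Qy_{Q'}$.
- At any other cube except the root, $F_Q$ is the sum of the forces of the children of $Q$.
- At the root, the forces of the children sum to zero.

Let $m_Q$ be the number of contact nodes in $Q$. We claim that the conditions in the subtree of $Q$ determine $F_Q$ as a continuous, nonincreasing, piecewise affine function of $y_{Q'}$ with at most $m_Q$ breakpoints. Moreover, all its slopes are negative if $Q$ contains a clamped node.

This is clear at the leaves. At another cube, let $S_Q(y_Q)$ be the sum of the functions of the children. Then
$$F_Q=S_Q(y_Q),\qquad y_{Q'}=y_Q-\frac{S_Q(y_Q)}{rc_Q}.$$
The second relation is an increasing piecewise affine bijection of $\mathbb R$. The graph of $F_Q$ is thus the image of the graph of $S_Q$ under the shear $(y,F)\mapsto(y-F/(rc_Q),F)$, which preserves the order of the breakpoints. This proves the claim. It also shows that $F_Q$ is obtained in $O(1+m_Q)$ operations, by merging at most $2^d$ sorted lists.

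At the root, all slopes of $S_Q$ are negative, and its unique zero is the root value of $y$. A downward pass gives $y_Q=y_{Q'}+F_Q(y_{Q'})/(rc_Q)$. Since $r(T_t\xi)_i=F_{Q_{x_i}}$, the update (3.3) becomes
$$(\lambda_t^k)_i=\big(\lambda_i+rc_Q(w_i-y_{Q'})\big)^+,\qquad Q=Q_{x_i}.$$
The cubes of one level are disjoint and each contains a node of $X$, so each level costs $O(m')$ operations. $\square$

## 4 Convergence

### 4.1 Estimates for the trees

Up to and including Proposition 4.4, the constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$ and $c_1$.

Let $W_h$ be the space of scalar continuous piecewise linear functions that vanish at the clamped nodes. For a mesh edge $e=[z,z']$ of length $|e|$, put $c_e=|e|^{d-2}$. By (H1) and scaling on each element,
$$\mathcal E(\varphi):=\sum_ec_e\big(\varphi(z)-\varphi(z')\big)^2\simeq\|\nabla\varphi\|_{L^2(\Omega)}^2,\qquad\varphi\in W_h .$$
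We compare both $R$ and $G^{-1}$ with the positive definite matrix $H$ defined by
$$\xi^\top H\xi=\min\{\mathcal E(\varphi):\ \varphi\in W_h,\ \varphi(x_i)=\xi_i\ (i\le m)\}.$$

Let $U_Q$ be the ball concentric with $Q$ of radius $\beta\ell_Q$, where $\beta=2\sqrt d\,(1+c_1)$. It contains $Q'$. It also has the following property:
$$\text{if }Q\in\mathcal Q_t,\ x\in Q\cap X,\text{ and an element }\omega\text{ has a vertex }z\text{ with }|z-x|\le\ell_Q,\text{ then }\omega\subset U_Q. \tag{4.1}$$
Indeed, $h_z\le|z-x|$ if $z\ne x$, and (2.4) applies if $z=x$. In both cases (H1) gives $\operatorname{diam}\omega\le2\sqrt d\,c_1\ell_Q$.

The first lemma is an embedding of Carleson type.

**Lemma 4.1** *For each $t$ and each $\zeta\in L^2(\mathbb R^d)$,*
$$\sum_{Q\in\mathcal Q_t}\ell_Q^{-d}\Big(\int_{U_Q}|\zeta|\Big)^2\lesssim\|\zeta\|_{L^2(\mathbb R^d)}^2 .$$

PROOF. Let $\rho$ be the distance to $\partial\Omega$. Since $\partial\Omega$ lies in finitely many hyperplanes, $\int_{U_Q}\rho^{-1/2}\lesssim\ell_Q^{d-1/2}$. By the Cauchy–Schwarz inequality,
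$$\ell_Q^{-d}\Big(\int_{U_Q}|\zeta|\Big)^2\lesssim\ell_Q^{-1/2}\int_{U_Q}\zeta^2\rho^{1/2}.$$
Every $Q\in\mathcal Q_t$ meets $\partial\Omega$, so $z\in U_Q$ implies $\ell_Q\ge\rho(z)/(2\beta)$. A point lies in a bounded number of balls $U_Q$ of each size. Summing a geometric series gives $\sum_{Q:\,z\in U_Q}\ell_Q^{-1/2}\lesssim\rho(z)^{-1/2}$, and the lemma follows. $\square$

**Lemma 4.2** *For each $t$ we have $T_t\lesssim H$.*

PROOF. Let $\varphi\in W_h$ satisfy $\varphi(x_i)=\xi_i$ for $i\le m$. Apply the Sobolev extension theorem to $\varphi$ minus its mean, and add the mean back. This extends $\varphi$ to $\mathbb R^d$ with $\|\nabla\varphi\|^2_{L^2(\mathbb R^d)}\lesssim\mathcal E(\varphi)$.

Write $\varphi_O$ for the mean of $\varphi$ over a set $O$. Put $y_Q=\varphi(x)$ if $Q=Q_x$ is a leaf, and $y_Q=\varphi_Q$ otherwise. This $y$ is admissible in (2.5). If $O\subset U_Q$ and $|O|\gtrsim\ell_Q^d$, the $L^1$ Poincaré inequality on the ball gives
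$$|\varphi_O-\varphi_{U_Q}|\lesssim\ell_Q^{1-d}\int_{U_Q}|\nabla\varphi| .$$
This applies to $O=Q$ and $O=Q'$. If $Q=Q_x$, it also applies to an element $\omega$ with vertex $x$, by (4.1) and because $\operatorname{diam}\omega\simeq h_x\simeq\ell_Q$. As $\varphi$ is affine on $\omega$, we have in addition $|\varphi(x)-\varphi_\omega|\lesssim\ell_Q^{1-d}\int_\omega|\nabla\varphi|$. In all cases,
$$c_Q(y_Q-y_{Q'})^2\lesssim\ell_Q^{-d}\Big(\int_{U_Q}|\nabla\varphi|\Big)^2 .$$
Lemma 4.1 gives $E_t(y)\lesssim\mathcal E(\varphi)$, and it remains to minimize over $\varphi$. $\square$

The next lemma is the shifting argument of [4, 14].

**Lemma 4.3** *For distinct $x,x'\in X$ there is an index $t$ such that every cube of $\mathcal Q_t$ containing exactly one of $x,x'$ satisfies $\ell_Q\le s|x-x'|$.*

PROOF. Let $j\ge0$ be the largest integer for which $\ell=2^{-j}\ell_0$ satisfies $|x-x'|<\ell/s$. Then $\ell/2\le s|x-x'|$. In the $t$-th grid, the faces of the cubes of side $\ell$ lie at coordinates $q\ell/s$, where $q$ is an integer with $q\equiv-2^jt\pmod s$. Since $s$ is odd, each $q$ corresponds to only one $t$.

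In each coordinate, the closed interval between $x$ and $x'$ contains at most one multiple of $\ell/s$. So at most $d<s$ grids separate $x$ from $x'$ at this level. In any other grid, a cube containing exactly one of the two points has side at most $\ell/2$. $\square$

**Proposition 4.4 (sign-preserving decomposition)** *Assume (H1). There is a constant $C_0$, depending only on $\Omega$ and $c_1$, such that every $\sigma\in\mathbb R^m$ can be written $\sigma=\sum_t\sigma_t$, where each $(\sigma_t)_i$ lies between $0$ and the $i$-th entry of $\sigma$, and*
$$s\sum_t\|\sigma_t\|_{T_t^{-1}}^2\le C_0\|\sigma\|_{R^{-1}}^2. \tag{4.2}$$
*Moreover, $R\simeq H$.*

PROOF. *Step 1: a flow on the mesh.* Let $\psi$ minimize $\frac12\mathcal E(\varphi)-\sigma^\top(\varphi(x_i))_{i\le m}$ over $W_h$. Orient each edge $e=[z,z']$ towards the smaller value of $\psi$, and let it carry the flow $j_e=c_e|\psi(z)-\psi(z')|$. Then
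$$\sum_ej_e^2/c_e=\mathcal E(\psi)=\|\sigma\|_{H^{-1}}^2. \tag{4.3}$$
By the equations for $\psi$, the net outflows at the contact nodes are the entries of $\sigma$, and the net outflow vanishes at nodes outside $X$. Call a node a source if its net outflow is positive, and a sink if it is negative.

*Step 2: decomposition into paths.* Start at a source and follow edges with positive flow until a sink is reached. This must happen, because $\psi$ decreases strictly along the way, and every visited node that is not a sink has an outgoing edge with positive flow. Along this path, subtract the largest amount that exceeds neither the edge flows nor the absolute net outflows at the two ends. This annihilates an edge flow or a net outflow, and reverses no sign.

After finitely many repetitions all net outflows vanish. The remaining flow is then zero, since there is no directed cycle. We obtain simple paths $\gamma$ and weights $\theta_\gamma>0$ with
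$$j_e=\sum_{\gamma\ni e}\theta_\gamma ,$$
where each $\gamma$ runs from a source $x_\gamma\in X$ to a sink $x'_\gamma\in X$.

Let $t(\gamma)$ be an index given by Lemma 4.3 for the two ends of $\gamma$, and set
$$(\sigma_t)_i=\sum_{t(\gamma)=t,\ x_\gamma=x_i}\theta_\gamma\ -\sum_{t(\gamma)=t,\ x'_\gamma=x_i}\theta_\gamma,\qquad i\le m .$$
Then $\sum_t\sigma_t=\sigma$. No node is both a source and a sink, so the sign property holds.

*Step 3: rerouting through a tree.* Fix $t$. Let $M_Q$ be the total weight of the paths with $t(\gamma)=t$ that have exactly one end in $Q$. Let $y$ be admissible for $\xi$ in (2.5). Since $y$ vanishes at the clamped leaves, telescoping along the tree gives
$$\sigma_t^\top\xi=\sum_{t(\gamma)=t}\theta_\gamma\big(y_{Q_{x_\gamma}}-y_{Q_{x'_\gamma}}\big)\le\sum_{Q\ne\text{root}}M_Q|y_Q-y_{Q'}| .$$
By the Cauchy–Schwarz inequality,
$$\|\sigma_t\|_{T_t^{-1}}^2\le\sum_{Q\ne\text{root}}M_Q^2/c_Q. \tag{4.4}$$

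*Step 4: the bound on $M_Q$.* For each mesh edge $e$ choose an element $\omega_e$ containing it, and define
$$\zeta=\sum_e\frac{j_e|e|}{|\omega_e|}\mathbf 1_{\omega_e}.$$
An element has at most six edges, and $|\omega_e|\ge|e|^d/c_1$. Hence (4.3) gives $\|\zeta\|_{L^2}^2\lesssim\|\sigma\|_{H^{-1}}^2$.

Consider a path counted in $M_Q$, and let $x$ be its end in $Q$. By the choice of $t(\gamma)$, the other end is at distance at least $\ell_Q/s$ from $x$. Follow the path from $x$, disregarding the orientation, up to the first node at distance at least $\ell_Q/s$ from $x$. The edges traversed have total length at least $\ell_Q/s$. Each of them has an endpoint within distance $\ell_Q/s$ of $x$, so $\omega_e\subset U_Q$ by (4.1). Therefore
$$\frac{\ell_Q}sM_Q\le\sum_\gamma\theta_\gamma\sum_{e\in\gamma,\ \omega_e\subset U_Q}|e|=\sum_{e:\ \omega_e\subset U_Q}j_e|e|\le\int_{U_Q}\zeta .$$
Thus $M_Q^2/c_Q\le s^2\ell_Q^{-d}\big(\int_{U_Q}\zeta\big)^2$. Now (4.4) and Lemma 4.1 yield $\|\sigma_t\|^2_{T_t^{-1}}\lesssim\|\sigma\|^2_{H^{-1}}$.

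*Step 5: conclusion.* We use (2.6) with $\delta_t=s\sigma_t$, then Step 4, then Lemma 4.2:
$$\|\sigma\|_{R^{-1}}^2\le s\sum_t\|\sigma_t\|_{T_t^{-1}}^2\lesssim\|\sigma\|_{H^{-1}}^2\lesssim\|\sigma\|_{R^{-1}}^2 .$$
This proves both assertions. $\square$

**Proposition 4.5** *Under (H1) and (H2) there are mesh-independent constants $\underline\alpha,\overline\alpha>0$ such that $\underline\alpha\le\alpha_m\le\alpha_M\le\overline\alpha$.*

PROOF. Here the hidden constants are mesh independent. As $R\simeq H$, it suffices to prove
$$H\simeq G^{-1}. \tag{4.5}$$
Recall that $\xi^\top G^{-1}\xi=\min\{v^\top Av:\ Nv=\xi\}$.

Let $I_h$ be the nodal interpolant, $\chi$ a component of $n$, and $\varphi$ a continuous piecewise linear function. On an element $\omega$, the vertex values of $\chi\varphi$ differ by at most $\operatorname{diam}\omega\,(|\nabla\varphi|+c_2\max_\omega|\varphi|)$. Since $|\omega|\max_\omega|\varphi|^2\lesssim\int_\omega\varphi^2$, we obtain
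$$\|\nabla I_h(\chi\varphi)\|_{L^2(\Omega)}\lesssim\|\varphi\|_{H^1(\Omega)} .$$

If $Nv=\xi$, then $I_h(n\cdot v)\in W_h$ takes the values $\xi_i$ at the contact nodes. Korn's inequality gives $\xi^\top H\xi\lesssim\|v\|_{H^1}^2\lesssim v^\top Av$.

Conversely, if $\varphi\in W_h$ takes the values $\xi_i$, then $v=I_h(\varphi n)$ satisfies $Nv=\xi$. Friedrichs' inequality gives $v^\top Av\lesssim\|\varphi\|_{H^1}^2\lesssim\mathcal E(\varphi)$. Taking minima proves (4.5). $\square$

### 4.2 Contraction over one cycle

**Proposition 4.6** *Assume (H1). Consider one cycle of Algorithm 1 with Step 1 in the form (3.5), where $B\ge A_r$ is symmetric, and put $P=B-A$. If*
$$8\|\hat u-u(\bar\lambda)\|_P^2\le K\|\hat u-u(\bar\lambda)\|_A^2, \tag{4.6}$$
*then*
$$V(\bar u,\bar\lambda)\le(1-\tau)V(\hat u,\hat\lambda),\qquad\tau=\Big(s+\frac{C_0}{rK\alpha_m}\Big)^{-1}.$$

PROOF. *Step 1: the ergodic inequality.* Fix a displacement $v$ and vectors $\mu_t\ge0$ with mean $\mu$. Put $\eta^k=u^k-v$ and $\delta^k=\lambda^k-\lambda^{k-1}$, so that $\delta^0=0$. Since $P\ge rN^\top RN$,
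$$|\delta^\top N\eta|\le\tfrac12\|\eta\|_P^2+\tfrac1{2r}\|\delta\|_{R^{-1}}^2\qquad\text{for all }\delta,\eta. \tag{4.7}$$
Equation (3.5) can be written
$$Au^k-f+N^\top\lambda^k=-P(\eta^k-\eta^{k-1})+N^\top(\delta^k-\delta^{k-1}).$$
The left side is the gradient of $\mathcal L(\cdot,\lambda^k)$ at $u^k$. Multiplying by $\eta^k$, we find
$$\begin{aligned}\mathcal L(u^k,\lambda^k)-\mathcal L(v,\lambda^k)+\tfrac12\|\eta^k\|_A^2={}&\tfrac12\|\eta^{k-1}\|_P^2-\tfrac12\|\eta^k\|_P^2+(\delta^k)^\top N\eta^k-(\delta^{k-1})^\top N\eta^{k-1}\\&-\tfrac12\|\eta^k-\eta^{k-1}\|_P^2-(\delta^{k-1})^\top N(\eta^k-\eta^{k-1}).\end{aligned} \tag{4.8}$$
By (4.7), the second line is at most $\frac1{2r}\|\delta^{k-1}\|_{R^{-1}}^2$.

Next, (3.4) gives $(\mu_t-\lambda_t^k)^\top(p_t^k-g)\le0$. With (3.3), this implies
$$(\mu_t-\lambda_t^k)^\top(Nu^k-g)\le\tfrac1r(\mu_t-\lambda_t^k)^\top T_t^{-1}(\lambda_t^k-\lambda_t^{k-1}).$$
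Set $Z^k=\frac1{2rs}\sum_t\|\mu_t-\lambda_t^k\|^2_{T_t^{-1}}$. We expand the right side into squares, average over $t$ and use (2.6), to get
$$\mathcal L(u^k,\mu)-\mathcal L(u^k,\lambda^k)\le Z^{k-1}-Z^k-\tfrac1{2r}\|\delta^k\|_{R^{-1}}^2. \tag{4.9}$$
Adding (4.8) and (4.9) yields
$$\mathcal L(u^k,\mu)-\mathcal L(v,\lambda^k)+\tfrac12\|u^k-v\|_A^2\le\Phi^{k-1}-\Phi^k,$$
where
$$\Phi^k=\tfrac12\|\eta^k\|_P^2-(\delta^k)^\top N\eta^k+\tfrac1{2r}\|\delta^k\|_{R^{-1}}^2+Z^k .$$
By (4.7), $\Phi^k\ge0$. We sum over $k$, divide by $K$, and use the convexity of the left side in $(u^k,\lambda^k)$. Choosing $v=u(\bar\lambda)$ and using (2.2), we arrive at
$$D(\bar\lambda)+\tfrac12\|\bar u-u(\mu)\|_A^2+\tfrac12\|\bar u-u(\bar\lambda)\|_A^2\le D(\mu)+\frac1{2K}\|\hat u-u(\bar\lambda)\|_P^2+\frac{Z^0}K. \tag{4.10}$$

*Step 2: the choice of $\mu_t$.* Decompose $\sigma=\lambda^*-\hat\lambda$ by Proposition 4.4, and take
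$$\mu_t=\hat\lambda+s\tau\sigma_t .$$
Since $s\tau\le1$, the sign property places each entry of $\mu_t$ between the corresponding entries of $\hat\lambda$ and $\lambda^*$. Hence $\mu_t\ge0$, as required. The mean is $\mu=\hat\lambda+\tau\sigma$, so
$$D(\mu)=(1-\tau)D(\hat\lambda)+\tau D(\lambda^*)-\frac{\tau(1-\tau)}2\|\sigma\|_G^2. \tag{4.11}$$
By (4.2) and (2.7),
$$Z^0=\frac{\tau^2s}{2r}\sum_t\|\sigma_t\|^2_{T_t^{-1}}\le\frac{C_0\tau^2}{2r\alpha_m}\|\sigma\|_G^2. \tag{4.12}$$

*Step 3: the displacement term.* Put
$$b_1=\|\hat u-u(\hat\lambda)\|_A,\quad b_2=\|u(\hat\lambda)-u(\mu)\|_A=\tau\|\sigma\|_G,\quad b_3=\|u(\mu)-\bar u\|_A,\quad b_4=\|\bar u-u(\bar\lambda)\|_A .$$
We use (4.6), the triangle inequality, and the Cauchy–Schwarz inequality with weights $4,1,1,2$:
$$\frac1{2K}\|\hat u-u(\bar\lambda)\|_P^2\le\frac{(b_1+b_2+b_3+b_4)^2}{16}\le\frac{b_1^2}8+\frac{b_2^2}2+\frac{b_3^2}2+\frac{b_4^2}4. \tag{4.13}$$
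Inserting (4.11)–(4.13) into (4.10), the terms in $b_3$ cancel and we obtain
$$V(\bar u,\bar\lambda)\le(1-\tau)\big(D(\hat\lambda)-D(\lambda^*)\big)+\frac{b_1^2}8+\frac\tau2\Big[\tau\Big(2+\frac{C_0}{rK\alpha_m}\Big)-1\Big]\|\sigma\|_G^2 .$$
Since $s\ge2$, the bracket is nonpositive and $\frac18\le\frac{1-\tau}4$. The proposition follows. $\square$

### 4.3 The convergence theorem

Let $V_0$ be the value of $V$ at the initial pair.

**Theorem 4.7 (mesh-independent convergence)** *Assume (H1) and (H2). Let $r>0$ be arbitrary and let $K\ge8r\alpha_M$. For all $f$, $g$ and every initial pair with $\hat\lambda\ge0$, the pair $(\hat u,\hat\lambda)$ produced by Algorithm 1 after $j$ cycles, that is, after $k=jK$ iterations, satisfies*
$$\|\hat u-u^*\|_A^2\le6e^{-k/\nu}V_0,\qquad\|\hat\lambda-\lambda^*\|_G^2\le2e^{-k/\nu}V_0, \tag{4.14}$$
*where $\nu=sK+C_0/(r\alpha_m)$. For $K=\lceil8r\alpha_M\rceil$ we have*
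$$\nu\le s+8s\,\overline\alpha\,r+\frac{C_0}{\underline\alpha\,r},$$
*a bound independent of the mesh, the load and the gap.*

PROOF. Here $B=A_r$, so (2.7) gives $P=rN^\top RN\le r\alpha_MA\le\frac K8A$. Thus (4.6) holds in every cycle. By Proposition 4.6, each cycle multiplies $V$ by at most $1-K/\nu\le e^{-K/\nu}$. Now (2.3) gives (4.14), and Proposition 4.5 gives the bound on $\nu$. $\square$

**Corollary 4.8 (penalty parameter and iteration count)** *Assume (H1) and (H2), and choose*
$$r^*=\frac1{\sqrt{\alpha_m\alpha_M}},\qquad K=\Big\lceil8\sqrt{\alpha_M/\alpha_m}\Big\rceil. \tag{4.15}$$
*Then $\nu\le s+(8s+C_0)\sqrt{\overline\alpha/\underline\alpha}$. If moreover $g\ge0$ and the algorithm starts from $(0,0)$, then $\|\hat u-u^*\|_A\le\varepsilon\|f\|_{A^{-1}}$ at the end of every cycle for which $k\ge\nu\log\big(9/(2\varepsilon^2)\big)$.*

PROOF. The bound on $\nu$ follows by substitution. By complementarity,
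$$D(0)-D(\lambda^*)=\tfrac12\|\lambda^*\|_G^2=\tfrac12\|u^*-A^{-1}f\|_A^2 .$$
The vector $u^*$ is the projection of $A^{-1}f$, in the norm $\|\cdot\|_A$, onto the feasible set, which contains $0$. Hence $\|u^*-A^{-1}f\|_A\le\|f\|_{A^{-1}}$ and $V_0\le\frac34\|f\|^2_{A^{-1}}$. We conclude by (4.14). $\square$

Note that $\|f\|_{A^{-1}}$ is bounded by the dual energy norm of the continuous load. The prefactor is therefore bounded independently of the mesh as well.

**Corollary 4.9 (preconditioned linear step)** *Assume (H1) and (H2), and let $B_0$ be symmetric with $A\le B_0\le\beta_0A$. Replace Step 1 by (3.5) with $B=(1+r\alpha_M)B_0$, and take $K=\lceil8\beta_0(1+r\alpha_M)\rceil$. Then (4.14) holds with $\nu=sK+C_0/(r\alpha_m)$. An iteration costs one product with $A$, one application of $B_0^{-1}$, vector updates, and $O(m'L)$ further operations.*

PROOF. By (2.7), $B\ge A_r$. Also $P\le B\le\frac K8A$. Apply Propositions 4.6 and 3.1. $\square$

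## 5 Penalty parameter selection

By Proposition 4.5, the parameter (4.15) lies in $[1/\overline\alpha,1/\underline\alpha]$ for every admissible mesh. A value computed once on a coarse mesh, as is done in [12], is therefore within a bounded factor of $r^*$ on all finer meshes. For a homogeneous isotropic material with a fixed Poisson ratio, $G$ is inversely proportional to the Young modulus $E$. The choice $r=E$ is then also within a bounded factor of $r^*$.

The period in Theorem 4.7 requires an upper bound for $\alpha_M$. This can be avoided by testing (4.6) directly.

---

**Algorithm 2** Automatic selection of the restart period

Run a cycle of Algorithm 1 without fixing $K$. After the iterations $k=1,2,4,8,\dots$, do the following.

**Step 1.** Form $\bar\lambda=\frac1k\sum_{i=1}^k\lambda^i$ and solve $Av=f-N^\top\bar\lambda$.

**Step 2.** If $8r\|N(\hat u-v)\|_R^2\le k\|\hat u-v\|_A^2$, set $K=k$ and restart. Otherwise continue the cycle.

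---

Each test needs one solve with the constant matrix $A$. The product with $R$ is computed by linear elimination on the trees.

**Corollary 5.1** *Assume (H1) and (H2). For every $r>0$, Algorithm 1 with the periods of Algorithm 2 satisfies (4.14) at the end of each cycle, where $k$ is the total number of iterations performed and*
$$\nu=s+16s\,\overline\alpha\,r+\frac{C_0}{\underline\alpha\,r}.$$

PROOF. The test is (4.6) for $B=A_r$. By (2.7) it succeeds as soon as the cycle length reaches $8r\alpha_M$, so every period satisfies $K\le1+16r\overline\alpha$. In Proposition 4.6 we then have $\tau\ge K/\nu$. We multiply the estimates of the successive cycles and use (2.3). $\square$

## 6 Comparison with diagonal penalties

For a positive definite diagonal matrix $W$, the standard ADMM reads
$$\begin{gathered}(A+N^\top WN)u^k=f+N^\top(Wp^{k-1}-\lambda^{k-1}),\\p^k=\min\{g,\ Nu^k+W^{-1}\lambda^{k-1}\},\qquad\lambda^k=\lambda^{k-1}+W(Nu^k-p^k).\end{gathered} \tag{6.1}$$
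The algorithm of [12] corresponds to $W=rM$, with $M$ the diagonal boundary mass matrix. The next proposition transfers the tightness examples of [7] to the contact problem. It shows that no tuning of $W$ in (6.1) can give the rate of Theorem 4.7.

**Proposition 6.1** *Consider a quasi-uniform family of meshes of size $h$ satisfying (H1) and (H2). There is a constant $C$ with the following property. For all small $h$ and every positive definite diagonal $W$, there are data and initial values for which the error $u^k-u^*$ of (6.1) is nonzero and is multiplied at each iteration by a factor at least $1-Ch^{1/2}$.*

PROOF. Let $w_m$ and $w_M$ be the extreme eigenvalues of $WG$, so that $w_mG^{-1}\le W\le w_MG^{-1}$. Every contact node is joined by a mesh edge to another node of $X$. Hence $H_{ii}\gtrsim h^{d-2}$, and $W_{ii}\gtrsim w_mh^{d-2}$ by (4.5).

The vector with entries $\xi_i=\operatorname{dist}(x_i,\Gamma_D)$ satisfies $|\xi|^2\gtrsim h^{1-d}$ for small $h$. Interpolating the distance function shows that $\xi^\top H\xi\lesssim1$. Therefore
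$$w_mh^{-1}\lesssim\xi^\top W\xi\lesssim w_M ,$$
so that $w_M\gtrsim h^{-1/2}$ or $w_m\lesssim h^{1/2}$.

In the first case take $f=0$, $g=\mathbf 1$, $\lambda^0=0$, and let $p^0$ be a small eigenvector of $GW$ for $w_M$. Then $u^*=0$, $\lambda^k=0$ and
$$p^k=Nu^k=\frac{w_M}{1+w_M}\,p^{k-1},\qquad u^k=A^{-1}N^\top W(p^{k-1}-p^k).$$

In the second case take $g=0$, $f=N^\top\mathbf 1$, $p^0=0$, and let $\lambda^0-\mathbf 1$ be a small eigenvector of $WG$ for $w_m$. Then $u^*=0$, $p^k=0$ and
$$\lambda^k-\mathbf 1=\frac{\lambda^{k-1}-\mathbf 1}{1+w_m},\qquad u^k=-A^{-1}N^\top(\lambda^k-\mathbf 1).$$
In both cases the factor is at least $1-Ch^{1/2}$. $\square$

## 7 Conclusion

With tree penalties and periodic averaging, ADMM for the unilateral contact problem keeps a constant sparse matrix and a direct contact step. Under (H1) and (H2) it converges linearly for every penalty parameter, and the worst-case number of iterations per digit, at least of order $h^{-1/2}$ for the standard method, becomes bounded.

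The results are theoretical: we have not evaluated $C_0$, and we report no computations. The proof uses both the restart and the clamped part of the boundary. The method without restart, floating bodies and friction are not covered.

## References

[1] APPLEGATE D., HINDER O., LU H. and LUBIN M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 201:133–184, 2023.

[2] BADEA L., TAI X.-C. and WANG J. Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. *SIAM J. Numer. Anal.*, 41:1052–1073, 2003.

[3] CHAMBOLLE A. and POCK T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 40:120–145, 2011.

[4] CHAN T.M. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 20:359–373, 1998.

[5] CHEN L., PENG R. and WANG D. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.

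[6] GHADIMI E., TEIXEIRA A., SHAMES I. and JOHANSSON M. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. *IEEE Trans. Automat. Control*, 60:644–658, 2015.

[7] GISELSSON P. and BOYD S. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62:532–544, 2017.

[8] GLOWINSKI R. and LE TALLEC P. *Augmented Lagrangian and Operator-Splitting Methods in Nonlinear Mechanics*. SIAM, Philadelphia, 1989.

[9] HE B. and YUAN X. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. *SIAM J. Numer. Anal.*, 50:700–709, 2012.

[10] HEDBERG L.I. and WOLFF T.H. Thin sets in nonlinear potential theory. *Ann. Inst. Fourier*, 33(4):161–187, 1983.

[11] KOKO J. Uzawa block relaxation method for the unilateral contact problem. *J. Comput. Appl. Math.*, 235:2343–2356, 2011.

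[12] KOKO J. Alternating direction method of multiplier for the unilateral contact problem with an automatic penalty parameter selection. Preprint hal-02047516, 2019.

[13] LYONS R. and PERES Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[14] MEI T. BMO is the intersection of two translates of dyadic BMO. *C. R. Math. Acad. Sci. Paris*, 336:1003–1006, 2003.

[15] OSWALD P. Multilevel norms for $H^{-1/2}$. *Computing*, 61:235–255, 1998.

[16] PAPADOPOULOS I.P.A. and HINTERMÜLLER M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[17] SCHÖBERL J. Solving the Signorini problem on the basis of domain decomposition techniques. *Computing*, 60:323–344, 1998.

[18] ZAUPA A. and JOHANSSON M. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.
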